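\documentclass[letterpaper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Stwo}{\mathbb{S}^2}
\newcommand{\alm}{a_{\ell,m}}
\newcommand{\zlm}{a_{\ell,m;Z}}
\newcommand{\summ}{\sum_{m=-\ell}^{\ell}}

\begin{document}

\title[Least squares for spherical autoregressions]{An elementary proof of asymptotic normality for parametric spherical autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorems of Caponera and Durastanti on the consistency and asymptotic normality of nonlinear least squares for a spherical autoregression of order 1. The proof needs no upper bound on the truncation multipole, and it also yields the limit law on the boundary of the parameter space.
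\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
In this paper, we revisit the estimation of the spectral parameters of the $\mathrm{SPHAR}(1)$ model
\begin{equation}\label{eq:model}
T(x,t)=\big(\Phi T(\cdot,t-1)\big)(x)+Z(x,t),\qquad (x,t)\in\Stwo\times\integers .
\end{equation}
Here $Z$ is a Gaussian spherical white noise, and the operator $\Phi$ multiplies the spherical harmonics of multipole $\ell$ by a number $\phi_\ell$. The model was studied in \cite{CM21}, and penalized nonparametric estimators of $\Phi$ can be found in \cite{CDV21,DV26}.

Caponera and Durastanti \cite{CD22} considered the family $\phi_\ell=G\ell^{-\alpha}$, which they fitted by least squares to the first $L_N$ multipoles over $N$ time steps. Assuming that $L_N\to\infty$ and $(\log L_N)^2/\sqrt N\to0$, they proved that the estimator $(\widehat G_N,\widehat\alpha_N)$ is consistent and, as their main theorem, that $\sqrt N(\widehat\alpha_N-\alpha_0)$ is asymptotically Gaussian \cite[Theorems 3.2 and 3.9]{CD22}. Their proof, the only one we know of, follows \cite{Rob95}. It eliminates $G$, establishes a monotonicity property and uniform bounds for the logarithm of the reduced criterion, and improves consistency to a logarithmic rate. It then studies two derivatives of the reduced criterion, using moment estimates from \cite{CM21} and the Fourth Moment Theorem. The general theory of least squares and extremum estimators \cite{KN78,Wu81,NM94} suggests another route in several stages: a consistency theorem, control of the Hessian near the true value, and a central limit theorem for the score.

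Our starting point is that the two eigenvalues $\phi_1=G$ and $\phi_2=G2^{-\alpha}$ control all the others: the error in any $\phi_\ell$ is at most a fixed multiple of the errors in these two. We may therefore discard all but two terms of the quadratic part of the criterion. A single inequality then gives consistency and the rate $N^{-1/2}$ together, for both parameters. Once the rate is known, the limit law is found by completing a square. We do not eliminate $G$ or differentiate the criterion, and we quote no central limit theorem, because the martingale increments that occur are conditionally Gaussian. The restriction $(\log L_N)^2/\sqrt N\to0$ is never needed.

The other devices we use are classical. Comparing the criterion at the estimator and at the true value is the ``basic inequality'' of least squares, see \cite{vdG00}. Comparing the estimator with the minimizer of an approximating quadratic goes back at least to \cite{Che54}; see \cite[Chapter VII]{Pol84} and, for boundary points, \cite{And99}. Lemma \ref{lemma:clt} is an easy case of the martingale central limit theorem \cite[Chapter 3]{HH80}, and we prove it with the familiar stopped exponential martingale.

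Section \ref{sec:prel} fixes the model and the notation. Consistency and asymptotic normality are established in Section \ref{sec:main}, by means of three short lemmas whose proofs make up Section \ref{sec:aux}.

\section{Preliminaries}\label{sec:prel}
We write $o_p(1)$ for a sequence tending to zero in probability as $N\to\infty$, and $O_p(1)$ for a sequence bounded in probability. Sums and suprema over $\ell$ run over all $\ell\ge1$ unless a range is shown. On $\reals^2$ we use the norm $|(g,h)|=|g|+|h|$.

Let $\{Y_{\ell,m}\}$ be the orthonormal basis of real spherical harmonics (see \cite{MP11}), and put
\[
\alm(t)=\langle T(\cdot,t),Y_{\ell,m}\rangle_{L^2(\Stwo)},\qquad
\zlm(t)=\langle Z(\cdot,t),Y_{\ell,m}\rangle_{L^2(\Stwo)},\qquad m=-\ell,\dots,\ell .
\]
That $Z$ is a Gaussian spherical white noise means that the variables $\zlm(t)\sim\mathcal N(0,C_{\ell;Z})$ are independent over all $(\ell,m,t)$. In these coordinates \eqref{eq:model} reads
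\begin{equation}\label{eq:ar}
\alm(t)=\phi_\ell\,\alm(t-1)+\zlm(t).
\end{equation}
Fix $1<a_1<a_2<\infty$, and let $A=[a_1,a_2]$ and $\Theta=\big((-1,1)\setminus\{0\}\big)\times A$. Our assumption on the model is that of \cite{CD22}.

\begin{condition}\label{cond:model}
The field $T$ is a centered, Gaussian, isotropic and stationary solution of \eqref{eq:model}. For some $\theta_0=(G_0,\alpha_0)\in\Theta$, $H>0$ and $\gamma>2$,
\[
\phi_\ell=G_0\ell^{-\alpha_0},\qquad C_{\ell;Z}=H\ell^{-\gamma},\qquad \ell\ge1 .
\]
\end{condition}

Since $|\phi_\ell|\le|G_0|<1$, iterating \eqref{eq:ar} gives $\alm(t)=\sum_{j\ge0}\phi_\ell^j\zlm(t-j)$ in mean square. Hence the $\alm(\cdot)$ are independent Gaussian processes, with covariances
\begin{equation}\label{eq:cov}
C_\ell(\tau)=\Ex[\alm(t+\tau)\alm(t)]=\frac{C_{\ell;Z}}{1-\phi_\ell^2}\,\phi_\ell^{|\tau|}.
\end{equation}
Moreover, if $\mathcal F_t$ is the $\sigma$-field generated by all the $\alm(s)$ and $\zlm(s)$ with $\ell\ge1$ and $s\le t$, then the noise at time $t$ is independent of $\mathcal F_{t-1}$. We set $w_\ell=(2\ell+1)C_\ell(0)$. Because $\gamma>2$,
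\begin{equation}\label{eq:w}
0<C_{\ell;Z}\le w_\ell,\qquad \sum_\ell w_\ell<\infty .
\end{equation}
Nothing else about the spectrum of $Z$ will be used.

\section{Asymptotics for the least squares estimates}\label{sec:main}
For $\theta=(G,\alpha)\in\reals\times A$, the objective function is
\[
R_N(\theta)=\frac1N\sum_{t=1}^N\sum_{\ell=1}^{L_N}\summ\big(\alm(t)-G\ell^{-\alpha}\alm(t-1)\big)^2 .
\]

\begin{condition}\label{cond:trunc}
The deterministic integers $L_N$ tend to infinity, at an arbitrary speed.
\end{condition}

By a \emph{least squares estimator} we mean any random element $\widehat\theta_N=(\widehat G_N,\widehat\alpha_N)$ of $\reals\times A$ such that
\begin{equation}\label{eq:est}
\Pr\Big(R_N(\widehat\theta_N)\le\inf_{\Theta}R_N\Big)\to1 .
\end{equation}
This covers the minimizer over $\Theta$, which is the estimator defined in \cite{CD22}; we check its existence below. It also covers the minimizer over $\reals\times A$, which is obtained there by eliminating $G$.

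All the randomness will be carried by two sequences that do not involve $\theta$. For $\ell\le L_N$ let
\[
W_\ell=\frac1N\sum_{t=1}^N\summ\alm(t-1)^2,\qquad
M_\ell=\frac1{\sqrt N}\sum_{t=1}^N\summ\alm(t-1)\,\zlm(t),
\]
and let $W_\ell=M_\ell=0$ for $\ell>L_N$; we suppress the dependence on $N$. Up to normalization, these are the design and score variables of \cite{CM21,CD22}. Put $\delta_\ell(\theta)=G\ell^{-\alpha}-G_0\ell^{-\alpha_0}$. By \eqref{eq:ar}, the residuals in $R_N(\theta)$ equal $\zlm(t)-\delta_\ell(\theta)\alm(t-1)$, and therefore
\begin{equation}\label{eq:key}
R_N(\theta)-R_N(\theta_0)=\sum_\ell W_\ell\,\delta_\ell(\theta)^2-\frac2{\sqrt N}\sum_\ell M_\ell\,\delta_\ell(\theta).
\end{equation}

\subsection{Consistency}
The first result contains \cite[Theorem 3.2]{CD22} and adds the rate of convergence.

\begin{theorem}\label{th:cons}
Assume Conditions \ref{cond:model} and \ref{cond:trunc}. Then $R_N$ attains its infimum on $\Theta$ with probability tending to one, and every least squares estimator satisfies
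\[
\sqrt N\,|\widehat\theta_N-\theta_0|=O_p(1).
\]
In particular, $\widehat G_N\overset{p}{\to}G_0$ and $\widehat\alpha_N\overset{p}{\to}\alpha_0$.
\end{theorem}

We need one lemma from calculus and one on second moments, both proved in Section \ref{sec:aux}.

\begin{lemma}\label{lemma:calc}
There is a constant $K=K(G_0,a_2)$ such that, for all $\theta\in\reals\times A$ and $\ell\ge1$,
\begin{gather}
\delta_\ell(\theta)^2\le|\theta-\theta_0|^2\le K\big(\delta_1(\theta)^2+\delta_2(\theta)^2\big),\label{eq:two}\\
\big|\delta_\ell(\theta)-\big(G-G_0-G_0(\alpha-\alpha_0)\log\ell\big)\ell^{-\alpha_0}\big|\le|\theta-\theta_0|^2.\label{eq:taylor}
\end{gather}
\end{lemma}

\begin{lemma}\label{lemma:mom}
Under Conditions \ref{cond:model} and \ref{cond:trunc}, $\sum_\ell|W_\ell-w_\ell|=o_p(1)$ and $\sum_\ell|M_\ell|=O_p(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:cons}]
Take $N$ so large that $L_N\ge2$; then $W_1,W_2>0$ almost surely. Let $\theta\in\reals\times A$ be any point with $R_N(\theta)\le R_N(\theta_0)$. By \eqref{eq:key} and \eqref{eq:two},
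\[
\frac{\min(W_1,W_2)}{K}\,|\theta-\theta_0|^2
\le\sum_\ell W_\ell\,\delta_\ell(\theta)^2
\le\frac2{\sqrt N}\sum_\ell M_\ell\,\delta_\ell(\theta)
\le\frac{2|\theta-\theta_0|}{\sqrt N}\sum_\ell|M_\ell| ,
\]
so that
\begin{equation}\label{eq:rate}
\sqrt N\,|\theta-\theta_0|\le\frac{2K\sum_\ell|M_\ell|}{\min(W_1,W_2)} .
\end{equation}
The right-hand side is $O_p(1)$ by Lemma \ref{lemma:mom}, since $w_1,w_2>0$. By \eqref{eq:est}, the bound applies to $\widehat\theta_N$ with probability tending to one. It also applies to the minimizers of $R_N$ on the compact set $[-1,1]\times A$. As $0<|G_0|<1$, these lie in $\Theta$ with probability tending to one.
\end{proof}

\subsection{Asymptotic Normality}
The Gaussian limit comes from the next lemma, which is also proved in Section \ref{sec:aux}.

\begin{lemma}\label{lemma:clt}
Under Conditions \ref{cond:model} and \ref{cond:trunc}, for every bounded real sequence $(c_\ell)$,
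\[
\sum_\ell c_\ell M_\ell\overset{d}{\to}\mathcal N\Big(0,\sum_\ell c_\ell^2\,w_\ell\,C_{\ell;Z}\Big).
\]
\end{lemma}

As in \cite{CD22}, let $D(\alpha)=\sum_\ell w_\ell\ell^{-2\alpha}$ and $D'(\alpha)=-2\sum_\ell w_\ell\ell^{-2\alpha}\log\ell$. The main theorem is the following.

\begin{theorem}\label{th:asn}
Assume Conditions \ref{cond:model} and \ref{cond:trunc}, and let $\zeta\sim\mathcal N(0,\sigma^2(\theta_0))$, where
\[
\sigma^2(\theta_0)=\frac4{G_0^2}\,
\frac{\sum_\ell\Big(2\log\ell+\frac{D'(\alpha_0)}{D(\alpha_0)}\Big)^2\ell^{-2\alpha_0}(2\ell+1)C_\ell(0)C_{\ell;Z}}
{\Big(\sum_\ell\Big(2\log\ell+\frac{D'(\alpha_0)}{D(\alpha_0)}\Big)^2\ell^{-2\alpha_0}(2\ell+1)C_\ell(0)\Big)^2}.
\]
Then every least squares estimator satisfies
\[
\sqrt N(\widehat\alpha_N-\alpha_0)\overset{d}{\to}
\begin{cases}
\zeta&\text{if }a_1<\alpha_0<a_2,\\
\max(\zeta,0)&\text{if }\alpha_0=a_1,\\
\min(\zeta,0)&\text{if }\alpha_0=a_2.
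\end{cases}
\]
\end{theorem}

\begin{remark}
The first case is \cite[Theorem 3.9]{CD22}. The statement there does not explicitly exclude the endpoints of $A$, but it has to be read in that way: at an endpoint $\widehat\alpha_N-\alpha_0$ cannot change sign, so a nondegenerate Gaussian limit is impossible. The other two cases supply the correct limits.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:asn}]
We first choose orthogonal coordinates. Let $\mu=-D'(\alpha_0)/(2D(\alpha_0))$, the mean of $\log\ell$ under the weights $w_\ell\ell^{-2\alpha_0}$. The bounded sequences
\[
p_\ell=\ell^{-\alpha_0},\qquad q_\ell=G_0(\mu-\log\ell)\,\ell^{-\alpha_0}
\]
then satisfy $\sum_\ell w_\ell p_\ell q_\ell=0$. The numbers $P=\sum_\ell w_\ell p_\ell^2$ and $Q=\sum_\ell w_\ell q_\ell^2$ are finite and positive. Define
\[
u_N=\frac1P\sum_\ell p_\ell M_\ell,\qquad v_N=\frac1Q\sum_\ell q_\ell M_\ell .
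\]
Both are $O_p(1)$. By Lemma \ref{lemma:clt}, $v_N\overset{d}{\to}\zeta$, because $Q^{-2}\sum_\ell q_\ell^2w_\ell C_{\ell;Z}=\sigma^2(\theta_0)$. To a point $\theta=(G,\alpha)$ we assign the coordinates $(u,v)$ given by
\[
G=G_0+\frac{u+G_0\mu v}{\sqrt N},\qquad \alpha=\alpha_0+\frac v{\sqrt N}.
\]

Next, we complete the square. Let $\theta=\theta_N$ be any random point of $\reals\times A$ with $\sqrt N|\theta-\theta_0|=O_p(1)$, and write $s_\ell=\sqrt N\delta_\ell(\theta)$ and $e_\ell=up_\ell+vq_\ell$. Then $\sup_\ell|s_\ell|=O_p(1)$ by \eqref{eq:two}, and $\sup_\ell|s_\ell-e_\ell|\le\sqrt N|\theta-\theta_0|^2=o_p(1)$ by \eqref{eq:taylor}. By \eqref{eq:key}, $N(R_N(\theta)-R_N(\theta_0))=\sum_\ell(W_\ell s_\ell^2-2M_\ell s_\ell)$. Replacing $W_\ell$ by $w_\ell$ and $s_\ell$ by $e_\ell$ changes this sum by at most
\[
\sup_\ell s_\ell^2\,\sum_\ell|W_\ell-w_\ell|+\sup_\ell|s_\ell^2-e_\ell^2|\,\sum_\ell w_\ell+2\sup_\ell|s_\ell-e_\ell|\,\sum_\ell|M_\ell|,
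\]
which is $o_p(1)$ by Lemma \ref{lemma:mom}. Orthogonality now gives
\begin{equation}\label{eq:square}
N\big(R_N(\theta)-R_N(\theta_0)\big)=P(u-u_N)^2+Q(v-v_N)^2-Pu_N^2-Qv_N^2+o_p(1).
\end{equation}

Finally, we compare two points. Let $v_N^*$ be the point of the interval $\sqrt N(A-\alpha_0)$ nearest to $v_N$, and let $\theta_N^*\in\reals\times A$ have coordinates $(u_N,v_N^*)$. Since $|v_N^*|\le|v_N|$, formula \eqref{eq:square} applies to $\theta_N^*$, and $\Pr(\theta_N^*\in\Theta)\to1$. By Theorem \ref{th:cons} it also applies to $\widehat\theta_N$, whose coordinates we call $(\widehat u_N,\widehat v_N)$. As $\widehat v_N$ lies in the same interval, $(\widehat v_N-v_N^*)(v_N^*-v_N)\ge0$. Subtracting the two expansions, we obtain
\begin{align*}
N\big(R_N(\widehat\theta_N)-R_N(\theta_N^*)\big)
&=P(\widehat u_N-u_N)^2+Q\big[(\widehat v_N-v_N)^2-(v_N^*-v_N)^2\big]+o_p(1)\\
&\ge P(\widehat u_N-u_N)^2+Q(\widehat v_N-v_N^*)^2+o_p(1).
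\end{align*}
By \eqref{eq:est}, the left-hand side is nonpositive with probability tending to one. Hence
\begin{equation}\label{eq:lin}
\widehat u_N=u_N+o_p(1),\qquad \sqrt N(\widehat\alpha_N-\alpha_0)=\widehat v_N=v_N^*+o_p(1).
\end{equation}
With probability tending to one, $v_N^*$ equals $v_N$, $\max(v_N,0)$ or $\min(v_N,0)$ in the three respective cases. Since $v_N\overset{d}{\to}\zeta$, the theorem follows.
\end{proof}

\begin{remark}
For $a_1<\alpha_0<a_2$, formula \eqref{eq:lin} says that $\sqrt N(\widehat\theta_N-\theta_0)=\sum_\ell\psi_\ell M_\ell+o_p(1)$, where $\psi_\ell=(p_\ell/P+G_0\mu q_\ell/Q,\ q_\ell/Q)^{\mathsf T}$. By Lemma \ref{lemma:clt} and the Cram\'er--Wold device, $\widehat G_N$ and $\widehat\alpha_N$ are therefore jointly asymptotically Gaussian, with limiting covariance matrix $\sum_\ell w_\ell C_{\ell;Z}\,\psi_\ell\psi_\ell^{\mathsf T}$.
\end{remark}

\section{Proofs of the auxiliary results}\label{sec:aux}

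\begin{proof}[Proof of Lemma \ref{lemma:calc}]
Put $g=G-G_0$ and $h=\alpha-\alpha_0$, so that
\begin{equation}\label{eq:split}
\delta_\ell=g\,\ell^{-\alpha}+G_0\big(\ell^{-\alpha}-\ell^{-\alpha_0}\big).
\end{equation}
Since $\log\ell\le\sqrt\ell$ and $a_1>1$, the first two derivatives of $\alpha\mapsto\ell^{-\alpha}$ are bounded by $1$ in absolute value on $A$. Thus $|\delta_\ell|\le|g|+|h|$ and, by Taylor's formula, the left-hand side of \eqref{eq:taylor} is at most $|gh|+h^2/2\le(|g|+|h|)^2$.

For the remaining inequality, let $b=|G_0|2^{-a_2}\log2>0$. Taking $\ell=1,2$ in \eqref{eq:split} and using the mean value theorem, we find
\[
g=\delta_1,\qquad b|h|\le|G_0|\,\big|2^{-\alpha}-2^{-\alpha_0}\big|\le|\delta_1|+|\delta_2| .
\]
Hence $|g|+|h|\le(1+1/b)(|\delta_1|+|\delta_2|)$, and we may take $K=2(1+1/b)^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:mom}]
Fix $\ell$. Once $L_N\ge\ell$ we have $\Ex W_\ell=w_\ell$. Centered jointly Gaussian variables satisfy $\operatorname{Cov}(X^2,Y^2)=2\operatorname{Cov}(X,Y)^2$, so by \eqref{eq:cov}
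\[
\operatorname{Var}W_\ell=\frac{2(2\ell+1)}{N^2}\sum_{s,t=1}^NC_\ell(t-s)^2\le\frac{2(2\ell+1)}{N}\sum_{\tau\in\integers}C_\ell(\tau)^2\to0 .
\]
Thus $\Ex|W_\ell-w_\ell|\to0$ for each $\ell$. Since $\Ex|W_\ell-w_\ell|\le2w_\ell$ for all $\ell$ and $N$, dominated convergence and \eqref{eq:w} give $\Ex\sum_\ell|W_\ell-w_\ell|\to0$.

The terms of $M_\ell$ are orthogonal, because the $\zlm(t)$ are centered, mutually independent and independent of $\mathcal F_{t-1}$. Therefore $\Ex M_\ell^2\le w_\ell C_{\ell;Z}\le w_\ell^2$, and $\Ex\sum_\ell|M_\ell|\le\sum_\ell w_\ell$. Both claims now follow from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:clt}]
Let $\nu=\sum_\ell c_\ell^2w_\ell C_{\ell;Z}$, and set
\[
\xi_t=\frac1{\sqrt N}\sum_{\ell=1}^{L_N}c_\ell\summ\alm(t-1)\zlm(t),\qquad
\nu_t=\frac1N\sum_{\ell=1}^{L_N}c_\ell^2C_{\ell;Z}\summ\alm(t-1)^2 .
\]
Given $\mathcal F_{t-1}$, the law of $\xi_t$ is exactly $\mathcal N(0,\nu_t)$. Moreover $\sum_{t=1}^N\xi_t=\sum_\ell c_\ell M_\ell$, while $\sum_{t=1}^N\nu_t=\sum_\ell c_\ell^2C_{\ell;Z}W_\ell\overset{p}{\to}\nu$ by Lemma \ref{lemma:mom}.

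Let $I_t$ be the indicator of the event $\{\nu_1+\dots+\nu_t\le\nu+1\}\in\mathcal F_{t-1}$, and put $S_N=\sum_{t=1}^NI_t\xi_t$ and $V_N=\sum_{t=1}^NI_t\nu_t$, so that $0\le V_N\le\nu+1$. With probability tending to one, all the $I_t$ equal $1$. Hence $V_N\overset{p}{\to}\nu$, and it suffices to find the limit law of $S_N$.

Fix $\lambda\in\reals$. Each variable $\exp(i\lambda I_t\xi_t+\lambda^2I_t\nu_t/2)$ is bounded and $\mathcal F_t$-measurable, and has conditional mean $1$ given $\mathcal F_{t-1}$. Successive conditioning yields $\Ex\exp(i\lambda S_N+\lambda^2V_N/2)=1$. Consequently,
\[
\big|e^{\lambda^2\nu/2}\,\Ex e^{i\lambda S_N}-1\big|\le\Ex\big|e^{\lambda^2\nu/2}-e^{\lambda^2V_N/2}\big|\to0
\]
by bounded convergence. So $\Ex e^{i\lambda S_N}\to e^{-\lambda^2\nu/2}$, and L\'evy's continuity theorem completes the proof.
\end{proof}

\end{document}
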